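# The Worst-Case Overshoot of Gradient Tracking at Small Stepsizes Is a Small Power of the Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the transient of the Gradient Tracking algorithm on a fixed directed network of at least two agents, with primitive row- and column-stochastic weights. The local costs are $L$-smooth and possibly nonconvex. The stepsize $\gamma$ is such that $\gamma L$ is below a threshold, which depends only on the weights, as do all implied constants. When the average cost is strongly convex with condition number $\kappa$, we prove exponential stability with an overshoot of order $\kappa^{O(\chi^2)}$. We also show that the order of the exponent is attained in the worst case over costs and dimensions. Here $\chi=(\gamma L)^2$ if a certain vector computed from the weights has integer entries, and $\chi=\gamma L$ otherwise. In this stepsize range, the overshoot is therefore bounded independently of the costs exactly when $\gamma L=O((\ln\kappa)^{-1/4})$ in the first case and $\gamma L=O((\ln\kappa)^{-1/2})$ in the second. When the average is only convex and has a minimizer, the worst-case cost gap over all dimensions decays as $k^{-1+\Theta(\chi^2)}$.**

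***Index Terms*— Distributed optimization, Gradient Tracking, Lyapunov stability, Overshoot, Mirror descent**

## I. Introduction

An exponential stability estimate contains two numbers. The decay factor tells how fast the error eventually vanishes, and the overshoot constant tells how much the error can grow first. In this article we study the second number for the Gradient Tracking algorithm.

Our starting point is the stability theorem of Notarnicola, Bin, Marconi and Notarstefano [1, Thm. 4.3]. It covers directed networks and $L$-smooth local costs that need not be convex, provided their average is $\mu$-strongly convex. Its Lyapunov function is a quadratic form that depends only on the network, and so its overshoot constant does not depend on the costs. The price is a stepsize with $\gamma L$ of order $1/\kappa$, where $\kappa=L/\mu$. Analyses based on the cost value allow stepsizes of order $1/L$, but converting their estimates into distances loses a factor $\sqrt\kappa$.

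We show that neither loss is necessary, and we determine what is. Fix a network with at least two agents and primitive weights, and let $\gamma L$ be below a threshold that depends only on the weights. Up to constant factors, the worst-case overshoot over all costs and dimensions is either
$$\kappa^{\Theta((\gamma L)^2)}\qquad\text{or}\qquad\kappa^{\Theta((\gamma L)^4)}.$$
Which case occurs is an arithmetic question. After a fast transient, the agents travel along nearly the same path, each a fixed and possibly fractional number of iterations ahead of the last one. The smaller exponent occurs exactly when all these numbers are integers, as they are for doubly stochastic weights.

Consequently, a cost-independent overshoot as in [1] persists up to $\gamma L$ of order $(\ln\kappa)^{-1/2}$ or $(\ln\kappa)^{-1/4}$, respectively, and no further within the range considered. The same analysis treats an average cost that is only convex and has a minimizer. We do not optimize the dependence of the constants on the network.

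*Related Literature:* Gradient Tracking was developed in, among other works, [2]–[4]. The version with row- and column-stochastic weights is due to [5], [6]. For convex local costs and doubly stochastic weights, [4] gives an $O(1/k)$ bound for averaged iterates. The dependence of the rate on the network is refined in [7], and exact worst-case decay factors are derived in [8]. Linear convergence is obtained from Lyapunov functions containing the cost value in [9] under strong convexity, in [10] under the Polyak–Łojasiewicz condition on directed networks, and in [11] under the Kurdyka–Łojasiewicz property. In [12], a multi-step argument handles the persistent mismatch between the directed algorithm and centralized descent. To our knowledge, no earlier work determines how the overshoot depends on $\kappa$ under the assumptions of [1].

Several of our tools are borrowed. The integrator coordinate (11) is the one behind [1, Lemma 4.1]. The use of a conjugate function as a Lyapunov function comes from mirror descent [13], and weighting the cost gap by time is a standard device [14]. Centralized descent with relative gradient errors is studied, for example, in [15]. Our lower bound starts from quadratics with geometrically spaced curvatures, which are used in [16] to produce gradient paths of length of order $\sqrt{\ln\kappa}$. We convert such length into distance from the optimum, and we repeat the conversion.

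*Organization:* Section II presents the problem and the algorithm. Section III rewrites the algorithm as a mirror descent with a small relative error. Section IV states and proves the upper and lower bounds.

## II. The Gradient Tracking Algorithm

### A. Distributed Consensus Optimization

A network of $N\ge2$ agents has to solve
$$\min_{\mathrm x\in\mathbb R^d}\ f(\mathrm x):=\frac1N\sum_{i=1}^Nf_i(\mathrm x),\tag{1}$$
where only agent $i$ has access to $f_i$.

*Assumption 2.1:* Each $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz, with $L>0$.

*Assumption 2.2:* The function $f$ has a minimizer $\mathrm x_\star$ and is $\mu$-strongly convex for some $\mu\in[0,L]$.

The case $\mu>0$ is the setting of [1], while $\mu=0$ means plain convexity. We set $\kappa:=L/\mu\in[1,\infty]$.

The agents communicate through a row-stochastic matrix $R$ and a column-stochastic matrix $C$. Both are assumed primitive, which holds if they match a strongly connected graph with self-loops. Their positive Perron vectors satisfy
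$$\pi_R^\top R=\pi_R^\top,\qquad C\pi_C=\pi_C,\qquad \mathbf 1^\top\pi_R=\mathbf 1^\top\pi_C=1,\tag{2}$$
and we set $\theta:=\pi_R^\top\pi_C>0$.

The dimension $d$ plays a role in our results, so we do not reduce to $d=1$. Points of $\mathbb R^d$ are rows, and $x\in\mathbb R^{N\times d}$ has the agents' estimates $x_i$ as its rows. The matrix $\nabla\mathbf F(x)$ has rows $\nabla f_i(x_i)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\mathbf e_i$ for the canonical basis of $\mathbb R^N$.

### B. The Algorithm and Its Known Stability Estimate

In the coordinates of [1], [17], the algorithm is
$$\begin{aligned}x_{k+1}&=Rx_k-\gamma\nabla\mathbf F(x_k)+z_k,\\ z_{k+1}&=Cz_k-\gamma(C-I)\nabla\mathbf F(x_k),\qquad \mathbf 1^\top z_0=0.\end{aligned}\tag{3}$$
The constraint on $z_0$ is part of our definition of a solution, and it implies $\mathbf 1^\top z_k=0$ for all $k$. With $v_k:=\gamma\nabla\mathbf F(x_k)-z_k$, we obtain
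$$\begin{aligned}x_{k+1}&=Rx_k-v_k,& v_{k+1}&=Cv_k+\gamma\big(\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k)\big),\\ z_{k+1}&=z_k+(I-C)v_k,& \mathbf 1^\top v_k&=\gamma\mathbf 1^\top\nabla\mathbf F(x_k).\end{aligned}\tag{4}$$
Thus $v_k/\gamma$ is the usual gradient tracker, and $z_0=0$ is its usual initialization. The error with respect to the optimal equilibrium is
$$\xi_k:=\big(x_k-\mathbf 1\mathrm x_\star,\ z_k-\gamma\nabla\mathbf F(\mathbf 1\mathrm x_\star)\big).$$

A *network constant* is a positive number that depends only on $(R,C)$. In particular, it does not depend on $d$, $\gamma$, $k$, the costs or the solution. The Lyapunov inequality of [1, Thm. 4.3] gives the following estimate, which we quote only for comparison.

*Theorem 2.3 ([1]):* Let Assumptions 2.1 and 2.2 hold with $\mu>0$. There are network constants $\alpha$ and $c$ such that, if $0<\gamma L<c/\kappa$, then for some $\varrho<1$ every solution of (3) satisfies
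$$|\xi_k|\le\alpha\varrho^k|\xi_0|,\qquad k\ge0.\tag{5}$$

Throughout the paper we use
$$\varepsilon:=\gamma L,\qquad \eta:=N\theta\gamma.\tag{6}$$
We write $a\lesssim b$ if $a$ is at most a network constant times $b$, and $a=O(b)$ if $|a|\lesssim b$. The notation $a\asymp b$ means $a\lesssim b\lesssim a$. "For small $\varepsilon$" means for all $\varepsilon$ below a network constant. All derivations below are for small $\varepsilon$. In particular, we always take $\varepsilon\le1/2$ and $\eta L\le1/2$.

## III. The Gradient Tracking as a Mirror Descent

In this section, Assumptions 2.1 and 2.2 hold. We translate $\mathrm x_\star$ to the origin, subtract from each $f_i$ its affine approximation there, and subtract $\gamma\nabla\mathbf F(\mathbf 1\mathrm x_\star)$ from $z$. Since $\sum_i\nabla f_i(\mathrm x_\star)=0$, this preserves (3) and both assumptions. We may therefore suppose that
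$$\mathrm x_\star=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0,\qquad\xi_k=(x_k,z_k).$$

### A. Leads and Resonance

Since $\pi_R^\top(\pi_C/\theta-\mathbf 1)=0$ and $\ker(I-R)=\operatorname{span}(\mathbf 1)$, there is a unique $t\in\mathbb R^N$ such that
$$(I-R)t=\pi_C/\theta-\mathbf 1,\qquad\min_it_i=0.\tag{7}$$
We label the agents so that $t_1=0$, and we call $t_i$ the *lead* of agent $i$. To see why, suppose for a moment that all gradients were constant, and let $u=\eta\nabla f$. Then
$$x_{i,k}=x_{1,0}-(k+t_i)u,\qquad v_k=\pi_Cu/\theta$$
would solve (4), with agent $i$ running $t_i$ iterations ahead of agent 1.

We call the network *resonant* if $t\in\mathbb Z^N$, and we define
$$\chi:=\begin{cases}\varepsilon^2&\text{if the network is resonant,}\\ \varepsilon&\text{otherwise.}\end{cases}\tag{8}$$

*Remark 3.1:* If $C$ is doubly stochastic, then $t=0$, so the network is resonant for every $R$. There are other resonant networks. Take $N=2$, $R=\frac12\mathbf 1\mathbf 1^\top$ and $C=(1-a,a)^\top\mathbf 1^\top$, with $a\in[1/2,1)$. Then $t=(0,4a-2)^\top$, and resonance occurs exactly for $a=1/2$ and $a=3/4$.

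### B. From the Network to a Single Path

We describe a solution through the estimate of agent 1, by setting
$$w_k:=x_{1,k},\qquad u_k:=\eta\nabla f(w_k),\qquad p_k:=|u_k|.\tag{9}$$
The next lemma shows that the picture obtained for constant gradients remains valid, up to a relative error $O(\varepsilon)$ and a fast transient.

*Lemma 3.2:* There is a network constant $\sigma<1$ such that, for small $\varepsilon$ and with $r_k:=\sigma^k|\xi_0|$, every solution of (3) satisfies
$$|x_k-\mathbf 1w_k+tu_k|+|v_k-\pi_Cu_k/\theta|\lesssim\varepsilon p_k+r_k,\tag{10a}$$
$$|w_{k+j}-w_k+ju_k|\lesssim\varepsilon p_k+r_k\tag{10b}$$
for all integers $k\ge0$ and $0\le j\le1+\max_it_i$.

The lemma is proved in Section IV-D.

### C. The Hidden Mirror Map

By (10b), $w$ performs a gradient descent with relative error $O(\varepsilon)$. We now show that on resonant networks the first-order part of this error is only a change of geometry.

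Since $(\pi_R^\top-\theta\mathbf 1^\top)\pi_C=0$, we can fix $\beta\in\mathbb R^N$ with $\beta^\top(I-C)=\pi_R^\top-\theta\mathbf 1^\top$. Then (4) gives the exact integrator
$$\pi_R^\top x_{k+1}+\beta^\top z_{k+1}=\pi_R^\top x_k+\beta^\top z_k-\gamma\theta\sum_i\nabla f_i(x_{i,k}).\tag{11}$$
We add terms that compensate for the integer parts $n_i:=\lfloor t_i\rfloor$ of the leads. Define
$$\begin{aligned}y_k&:=\pi_R^\top x_k+\beta^\top z_k+\gamma\theta\sum_i\sum_{j=0}^{n_i-1}\nabla f_i(w_{k+j}),\\ \psi(w)&:=\tfrac12|w|^2+\gamma\sum_i(\beta_i+\theta n_i)f_i(w).\end{aligned}\tag{12}$$

*Lemma 3.3:* For small $\varepsilon$, every solution of (3) satisfies
$$y_{k+1}=y_k-u_k+e_k,\qquad|e_k|\lesssim\chi p_k+r_k,\tag{13a}$$
$$|y_k-\nabla\psi(w_k)|\lesssim p_k+r_k.\tag{13b}$$

*Proof:* By (11) and telescoping, the identity in (13a) holds with
$$e_k=\gamma\theta\sum_i\big(\nabla f_i(w_{k+n_i})-\nabla f_i(x_{i,k})\big).$$
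Lemma 3.2 gives
$$|w_{k+n_i}-x_{i,k}|\le(t_i-n_i)p_k+O(\varepsilon p_k+r_k).$$
The first term is at most $p_k$, and it vanishes on resonant networks. Assumption 2.1 then gives the bound on $e_k$.

Next, $y_k-\nabla\psi(w_k)$ equals
$$\pi_R^\top(x_k-\mathbf 1w_k)+\beta^\top\big(\gamma\nabla\mathbf F(x_k)-\gamma\nabla\mathbf F(\mathbf 1w_k)-v_k\big)+\gamma\theta\sum_i\sum_{j=0}^{n_i-1}\big(\nabla f_i(w_{k+j})-\nabla f_i(w_k)\big).$$
Each term is $O(p_k+r_k)$ by Lemma 3.2. □

Equations (13) describe an inexact mirror descent on $f$, with mirror map $\psi$ and dual variable $y$. The error in (13b) does not accumulate over time. The error in (13a) does, and its relative size is $\chi$.

## IV. Stability Analysis

### A. Main Results

*Theorem 4.1:* There are network constants $\varepsilon^\star$ and $K$, with $K\varepsilon^\star\le1/2$, for which the following holds. Let Assumptions 2.1 and 2.2 be satisfied, and let $0<\gamma L\le\varepsilon^\star$. Then every solution of (3) satisfies, for all $k\ge0$ and all $i$,
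$$|\xi_k|\le K\min\{k+1,\kappa\}^{K\chi^2}\,\big(1-(1-K\varepsilon)\eta\mu\big)^k\,|\xi_0|,\tag{14}$$
$$f(x_{i,k})-f(\mathrm x_\star)\le\frac K\gamma\,(k+1)^{K\chi^2-1}\,|\xi_0|^2.\tag{15}$$

The order $\chi^2$ of the exponents cannot be improved on any network.

*Theorem 4.2:* There are network constants $\varepsilon^\star$ and $c$ for which the following holds whenever $0<\gamma L\le\varepsilon^\star$.

*(i)* For every $\kappa\in[1,\infty)$, there are a dimension $d\le1+\ln\kappa$, costs satisfying Assumptions 2.1 and 2.2 with $\mu=L/\kappa$, and a solution of (3) such that
$$\sup_k|x_k-\mathbf 1\mathrm x_\star|\ge c\,\kappa^{c\chi^2}|\xi_0|>0.\tag{16}$$

*(ii)* For every integer $k\ge\varepsilon^{-2}$, there are a dimension $d$, costs satisfying Assumptions 2.1 and 2.2 with $\mu=0$, and a solution of (3) such that
$$f(x_{1,k})-f(\mathrm x_\star)\ge\frac{c\chi^2}\gamma\,k^{c\chi^2-1}|\xi_0|^2>0.\tag{17}$$

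In both cases the local costs are $C^\infty$, their average is quadratic, all agents start from the same point, and $z_0=0$.

The proofs are given in Sections IV-B and IV-C. We first discuss the consequences, taking for $\varepsilon^\star$ the smaller of the two thresholds. Fix $L$, and let $\alpha(\varepsilon,\kappa)$ be the supremum of $|\xi_k|/|\xi_0|$ over all dimensions, all admissible costs with $\mu=L/\kappa$, all solutions with $\xi_0\ne0$, and all $k$. Inequalities (14) and (16) immediately give the following.

*Corollary 4.3:* For $0<\varepsilon\le\varepsilon^\star$ and $1\le\kappa<\infty$,
$$c\,\kappa^{c\chi^2}\le\alpha(\varepsilon,\kappa)\le K\kappa^{K\chi^2}.\tag{18}$$
Hence a stepsize rule $\varepsilon(\kappa)\in(0,\varepsilon^\star]$ keeps the overshoot bounded as $\kappa\to\infty$ if and only if

- $\varepsilon(\kappa)(\ln\kappa)^{1/2}$ stays bounded, when the network is not resonant;
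- $\varepsilon(\kappa)(\ln\kappa)^{1/4}$ stays bounded, when the network is resonant.

Theorem 2.3 gives a cost-independent overshoot with a time constant $1/(\eta\mu)$ of order $\kappa^2$. Theorem 4.1 lowers this to $\kappa(\ln\kappa)^{1/2}$, or to $\kappa(\ln\kappa)^{1/4}$ on resonant networks. At a fixed value of $\gamma L$, it replaces the factor $\sqrt\kappa$ of the cost-value analyses by a power of $\kappa$ whose exponent vanishes quadratically or quartically with $\gamma L$.

The lower bound also limits the method of [1]. A positive definite quadratic form that depends only on the network, acts in the same way on each of the $d$ coordinates, and is nonincreasing along solutions would bound $\alpha$. So no such form exists for stepsize rules in $(0,\varepsilon^\star]$ that violate the conditions of Corollary 4.3.

Finally, (15) requires neither strong convexity nor bounded sublevel sets. By (17), it cannot be improved to an $O(1/k)$ bound that is uniform in the dimension, however small the fixed stepsize is.

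### B. Proof of Theorem 4.1

We use the normalization of Section III. For small $\varepsilon$, the function $\psi$ is $\frac12$-strongly convex and $\frac32$-smooth, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Hence its convex conjugate $\psi^*$ has the 2-Lipschitz gradient $(\nabla\psi)^{-1}$, and
$$\tfrac13|y|^2\le\psi^*(y)\le|y|^2.$$
Set $V_k:=\psi^*(y_k)$ and $\phi_k:=\eta f(w_k)\ge0$. By (13b),
$$|\nabla\psi^*(y_k)-w_k|\lesssim p_k+r_k,\qquad|\nabla\psi^*(y_k)|\lesssim\sqrt{V_k}.\tag{19}$$
Moreover, $p_k\lesssim\varepsilon|w_k|$ and $|z_k|\le\varepsilon|x_k|+|v_k|$. Thus (10a) and (19) give, for small $\varepsilon$,
$$|\xi_k|\lesssim|w_k|+r_k\lesssim\sqrt{V_k}+r_k.\tag{20}$$

*Step 1: Two increments.* Smoothness of $\psi^*$ and (13a) give
$$V_{k+1}\le V_k+\langle\nabla\psi^*(y_k),e_k-u_k\rangle+|e_k-u_k|^2.$$
Convexity of $f$ gives $\langle w_k,u_k\rangle\ge\phi_k$. Smoothness of $f$ gives
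$$\phi_{k+1}\le\phi_k+\langle u_k,w_{k+1}-w_k\rangle+\tfrac{\eta L}2|w_{k+1}-w_k|^2.$$
We insert (19), (13a) and (10b) with $j=1$. For some network constant $K_1\ge1$, we obtain
$$V_{k+1}-V_k\le-\phi_k+K_1\big[(\chi p_k+r_k)\sqrt{V_k}+p_k^2+r_k^2\big],\tag{21a}$$
$$\phi_{k+1}-\phi_k\le-p_k^2+K_1\big[\varepsilon p_k^2+p_kr_k+r_k^2\big].\tag{21b}$$
If $K_1\varepsilon\le1/4$, Young's inequality bounds the right-hand side of (21b) by $-\frac12p_k^2+O(r_k^2)$.

*Step 2: A time-weighted Lyapunov function.* Let $a_k:=k+4K_1$ and
$$E_k:=V_k+a_k\phi_k+|\xi_0|^2.$$
By (13b) and smoothness, $E_0\lesssim|\xi_0|^2$. Since $K_1\le a_{k+1}/4$, Step 1 yields
$$\begin{aligned}E_{k+1}-E_k&=V_{k+1}-V_k+\phi_k+a_{k+1}(\phi_{k+1}-\phi_k)\\&\le-\tfrac14a_{k+1}p_k^2+K_1\chi p_k\sqrt{V_k}+O\big(r_k\sqrt{V_k}+a_{k+1}r_k^2\big)\\&\le\Big(\frac{K_1^2\chi^2}{k+2}+O\big((k+1)\sigma^k\big)\Big)E_k.\end{aligned}$$
In the last line we maximized the first two terms over $p_k$, and we bounded both $r_k\sqrt{V_k}$ and $r_k^2$ by $\sigma^kE_k$. The sequence $(k+1)\sigma^k$ is summable, and $\sum_{j=0}^{k-1}(j+2)^{-1}\le\ln(k+1)$. Therefore
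$$E_k\lesssim(k+1)^{K_1^2\chi^2}|\xi_0|^2.\tag{22}$$
Together with (20), this proves (14) for $\mu=0$.

Smoothness implies $|\nabla f|^2\le2Lf$. It follows that $p_k^2\lesssim\phi_k$ and
$$f(x_{i,k})\le2f(w_k)+L|x_{i,k}-w_k|^2.$$
By (10a), we get $(k+1)\eta f(x_{i,k})\lesssim(k+1)(\phi_k+r_k^2)\lesssim E_k$. This proves (15).

*Step 3: Exponential decay.* Let $\mu>0$, and define
$$T:=\lceil1/(\eta\mu)\rceil,\qquad\varrho:=1-(1-2K_1\varepsilon)\eta\mu.$$
Then $T\asymp\kappa/\varepsilon$ and $\varrho^{-T}\lesssim1$. For small $\varepsilon$, we also have $\varrho^2\ge(1+\sigma)/2$.

Strong convexity gives $p_k^2\ge2\eta\mu\phi_k$. Using $p_kr_k\le\varepsilon p_k^2+r_k^2/\varepsilon$ in (21b), we obtain
$$\phi_{k+1}\le\varrho^2\phi_k+O(r_k^2/\varepsilon).$$
For $k\ge T$, we have $Tr_k^2/\varepsilon\lesssim k^2\sigma^{2k}|\xi_0|^2\lesssim\sigma^k|\xi_0|^2$. Hence, for such $k$,
$$T\phi_k\lesssim\varrho^{2(k-T)}T\phi_T+|\xi_0|^2\sum_{j=T}^{k-1}\varrho^{2(k-1-j)}\sigma^j\lesssim\varrho^{2k}E_T.$$
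Strong convexity also gives $|w_k|^2\le2T\phi_k$. By (20), we conclude that $|\xi_k|^2\lesssim\varrho^{2k}E_T$ for $k\ge T$. For $k<T$, (20) and $\varrho^{-T}\lesssim1$ give $|\xi_k|^2\lesssim\varrho^{2k}E_k$. Thus, by (22),
$$|\xi_k|^2\lesssim\big(1+\min\{k,T\}\big)^{K_1^2\chi^2}\varrho^{2k}|\xi_0|^2,\qquad k\ge0.$$
Finally, $1+\min\{k,T\}\lesssim\min\{k+1,\kappa\}/\varepsilon$, and $\varepsilon^{-K_1^2\chi^2}\lesssim1$ because $\chi\le\varepsilon$. Choosing $K$ large, and then $\varepsilon^\star$ small, proves (14). □

### C. Proof of Theorem 4.2

We first build a growing trajectory of a linear system with an external input. We then generate that input through perturbations of two local costs that cancel in the average.

We select an agent $\iota\ne1$ and a vector $s\in\mathbb R^N$ as follows.

- If the network is not resonant, we take $\iota$ with $t_\iota\notin\mathbb Z$, and we set $s:=t$.
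- If it is resonant, we take any $\iota\ne1$, and we set $s:=t+c_0\varepsilon\mathbf e_\iota$. The network constant $c_0\le1$ is provided by Lemma 4.4.

In both cases $s\ge0$ and $s_1=0$. The number $\tau:=\operatorname{dist}(s_\iota,\mathbb Z)\in(0,1/2]$ satisfies $\varepsilon\tau\asymp\chi$.

*Lemma 4.4:* There are network constants $c_0\le1$ and $\bar\sigma<1$ for which the following holds for small $\varepsilon$. For each $T\ge\varepsilon^{-2}$, there is $h\in\mathbb R^N$ with
$$|h_i|\le\frac L2,\qquad\frac1N\sum_ih_i\ge\frac1{2\eta T},\tag{23}$$
such that System (3), with $d=1$ and $f_i(\mathrm x)=h_i\mathrm x^2/2$, has these two responses.

*(a)* From $(x_0,z_0)=(\mathbf 1,0)$, we have $x_{i,k}=A\,\mathrm e^{-(k+s_i)/T}+O(\varepsilon\bar\sigma^k)$, where $A=1+O(\varepsilon)$.

*(b)* From $(x_0,z_0)=(\mathbf e_\iota,(C-I)\mathbf e_\iota)$, we have $x_{i,k}=B\,\mathrm e^{-(k+s_i)/T}+O(\bar\sigma^k)$, where $B\ge\theta/2$.

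The amplitudes $A$ and $B$ do not depend on $i$ or $k$.

The lemma is proved in Section IV-E.

Fix a $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=1$ and $\varphi=0$ on $[1,\infty)$. For a unit vector $\omega\in\mathbb R^d$, define
$$\Phi_\omega(\mathrm x):=\langle\omega,\mathrm x\rangle\,\varphi(|\mathrm x|^2).$$
This function vanishes, with its derivatives, outside the open unit ball, and $\nabla\Phi_\omega(0)=\omega$. The operator norm of its Hessian is at most $K_\varphi:=\max_{[0,1]}(6|\varphi'|+4|\varphi''|)$, which does not depend on $d$.

*Step 1: The forced system.* Let $m$ be the smallest positive integer such that
$$\frac{\mathrm e^{-9}}{16K_\varphi}\,\varepsilon\tau\sqrt m\ge\frac4\theta.\tag{24}$$
Then $m\asymp\chi^{-2}$. Given an integer $J\ge0$, set $d:=(J+1)m$. We index the coordinates by a superscript $j=0,\dots,d-1$, and we say that $j$ lies in block $b(j):=\lfloor j/m\rfloor$. Let $\omega_b$ be the unit vector with entries $m^{-1/2}$ on block $b$ and zero elsewhere. For $j\ge0$, define
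$$T_j:=8^j\lceil\varepsilon^{-2}\rceil,\qquad\rho_j:=\frac{\mathrm e^{-9}\,\tau\,2^{b(j)}}{8T_j},\qquad I_j:=\{2T_j,\dots,3T_j-1\}.$$
The radii $\rho_j$ decrease with $j$.

Let $h^j$ be given by Lemma 4.4 with $T=T_j$, and consider the quadratic costs
$$f_i^0(\mathrm x):=\tfrac12\sum_{j=0}^{d-1}h^j_i(\mathrm x^j)^2.$$
We run (3) with these costs from $z_0=0$ and $x_{i,0}=2\sqrt m\,\omega_0$ for all $i$, with one modification. For each $j<Jm$ and each time $l\in I_j$, we add the vector
$$-\frac{L\rho_j}{2K_\varphi}\,\omega_{b(j)+1}\tag{25}$$
to the gradient used by agent $\iota$. The coordinates of this forced linear system are decoupled.

*Step 2: The amplitudes grow from block to block.* We claim that, for each coordinate $j$, there is $A_j\ge2^{b(j)}$ such that
$$\big|x^j_{i,k}-A_j\mathrm e^{-(k+s_i)/T_j}\big|\lesssim A_j\bar\sigma^{k/2}\qquad\text{for all }i\text{ and all }k\ge T_{mb(j)}.\tag{26}$$
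Block 0 receives no input, so for this block the claim follows from Lemma 4.4(a), with $A_j=2+O(\varepsilon)$.

Now let $j$ lie in block $b+1$. For $j'$ in block $b$, the input at time $l\in I_{j'}$ changes the state of coordinate $j$ at time $l+1$ by
$$P_l\,\big(\mathbf e_\iota,(C-I)\mathbf e_\iota\big),\qquad P_l:=\frac{\varepsilon\rho_{j'}}{2K_\varphi\sqrt m}.$$
There are $m$ such indices $j'$, and $I_{j'}$ has $T_{j'}$ elements. By (24),
$$P:=\sum_lP_l=\frac{\mathrm e^{-9}}{16K_\varphi}\,\varepsilon\tau\sqrt m\;2^b\ge\frac{2^{b+2}}\theta.$$
If $k\ge T_{m(b+1)}$, all these times satisfy $l+1\le k/2$. Superposition and Lemma 4.4(b) then give an error $O(P\bar\sigma^{k/2})$ and the amplitude
$$A_j=B\sum_lP_l\,\mathrm e^{(l+1)/T_j}\ge\theta P/2\ge2^{b+1}.$$
This proves (26).

*Step 3: Separation.* We call $x_{i,k}$, for $i\in\{1,\iota\}$ and $k\ge0$, the *query point* with label $(i,k)$. For $j<Jm$ and $l\in I_j$, we call $x_{\iota,l}$ a *center* of radius $\rho_j$. We claim that a center of radius $\rho_j$ is at distance at least $2\rho_j$ from every query point with a different label.

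Let $k$ be the smaller of the two time indices. Suppose first that $k<T_0$. The center has time index at least $2T_0$. By Lemma 4.4(a), the coordinates of index 0 of the two points differ by at least
$$2\mathrm e^{-1}-2\mathrm e^{-2}-O(\varepsilon)\ge\tfrac14\ge2\rho_j.$$

Otherwise, $T_{j'}\le k<8T_{j'}$ for some $j'\le j$, and (26) applies to coordinate $j'$ of both points. For a label $(i,k')$, call $k'+s_i$ its shifted time. The two shifted times differ by at least $\tau$, by the definition of $\tau$. For small $\varepsilon$, the smaller one is at most $9T_{j'}$. Hence the two exponential terms in (26) differ by at least
$$A_{j'}\mathrm e^{-9}\big(1-\mathrm e^{-\tau/T_{j'}}\big)\ge\frac{A_{j'}\mathrm e^{-9}\tau}{2T_{j'}}.$$
The two errors in (26) total $O(A_{j'}\bar\sigma^{T_{j'}/2})$. Since $\tau\gtrsim\varepsilon\ge T_{j'}^{-1/2}$, for small $\varepsilon$ they amount to at most half of the last bound. The distance is therefore at least $2\rho_{j'}\ge2\rho_j$, as claimed.

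*Step 4: Realization of the input.* By Step 3, the open balls with the given centers and radii are disjoint, and they contain no other query point. They also exclude the origin, because $x_{1,k}\to0$ by (26). Define the finite sum
$$g(\mathrm x):=-\frac L{2K_\varphi}\sum_{j<Jm}\ \sum_{l\in I_j}\rho_j^2\,\Phi_{\omega_{b(j)+1}}\Big(\frac{\mathrm x-x_{\iota,l}}{\rho_j}\Big).$$
The function $g$ is $C^\infty$, and its Hessian has operator norm at most $L/2$. Its gradient equals (25) at each center. It vanishes at every other query point and at the origin. Set
$$f_\iota:=f_\iota^0+g,\qquad f_1:=f_1^0-g,\qquad f_i:=f_i^0\quad(i\ne1,\iota).$$
By induction on $k$, the forced trajectory is a solution of the unforced System (3) with these costs.

Assumption 2.1 holds by (23). The average $f$ is a diagonal quadratic, and its $j$-th curvature is at least $1/(2\eta T_j)\ge L/T_j$. Hence $f$ is $(L/T_d)$-strongly convex. The optimal equilibrium is the origin, and $|\xi_0|^2=4Nm$.

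*Step 5: Conclusion.* Since $m\gtrsim\varepsilon^{-2}$, we have $T_0^{1/m}\lesssim1$.

For (i), suppose first that $\kappa\ge T_m$. Take the largest $J$ with $T_{(J+1)m}\le\kappa$. Then $f$ is $(L/\kappa)$-strongly convex, and $d\le\ln\kappa$. Moreover, $\kappa<8^{(J+2)m}T_0$, so that $\kappa^{1/(3m)}\lesssim2^J$. At time $k=T_{Jm}$, (26) gives $x^j_{1,k}\ge2^J/3$ for every $j$ in block $J$. Therefore
$$|x_k|\ge2^J\sqrt m/3\gtrsim\kappa^{1/(3m)}|\xi_0|.$$
This is (16), because $1/m\asymp\chi^2$. If instead $\kappa<T_m$, then $\kappa^{1/(3m)}\lesssim1$. In this case (16) already holds at $k=0$ for $d=1$, $f_i(\mathrm x)=L\mathrm x^2/2$, $x_0=\mathbf 1$ and $z_0=0$.

For (ii), choose $j$ with $T_j\le k<T_{j+1}$, and take $J=b(j)$. Then $k^{1/(3m)}\lesssim2^J$, and (26) gives $x^j_{1,k}\gtrsim2^J$. Hence
$$f(x_{1,k})\ge\frac{(x^j_{1,k})^2}{4\eta T_j}\gtrsim\frac{4^J}{\gamma k}\gtrsim\frac{k^{1/(3m)-1}}{\gamma m}\,|\xi_0|^2,$$
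which is (17). □

### D. Proof of Lemma 3.2

Set $\tilde x_k:=x_k-\mathbf 1w_k+tu_k$ and $\tilde v_k:=v_k-\pi_Cu_k/\theta$, and stack them in $\zeta_k\in\mathbb R^{2N\times d}$. By (7), $Rt+\pi_C/\theta=t+\mathbf 1$. Thus (4) gives
$$x_{k+1}=\mathbf 1(w_k-u_k)-tu_k+R\tilde x_k-\tilde v_k.\tag{27}$$
Taking the first row of (27), and then subtracting $x_k$ from (27), we obtain
$$|w_{k+1}-w_k+u_k|\lesssim|\zeta_k|,\qquad|x_{k+1}-x_k|\lesssim p_k+|\zeta_k|.\tag{28}$$
By (4), we also have $\mathbf 1^\top\tilde v_k=\gamma\mathbf 1^\top\big(\nabla\mathbf F(x_k)-\nabla\mathbf F(\mathbf 1w_k)\big)$. Assumption 2.1 therefore yields
$$|u_{k+1}-u_k|+\gamma|\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k)|+|\mathbf 1^\top\tilde v_k|\lesssim\varepsilon(p_k+|\zeta_k|).\tag{29}$$

Let $Q:=I-\mathbf 1\mathbf e_1^\top$. From (27) and (4),
$$\begin{aligned}\tilde x_{k+1}&=Q(R\tilde x_k-\tilde v_k)+t(u_{k+1}-u_k),\\ \tilde v_{k+1}&=C\tilde v_k+\gamma\big(\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k)\big)-\pi_C(u_{k+1}-u_k)/\theta.\end{aligned}$$
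In view of (29), this reads
$$\zeta_{k+1}=\Lambda\zeta_k+O\big(\varepsilon(p_k+|\zeta_k|)\big),\qquad\Lambda:=\begin{bmatrix}QR&-Q\\0&C-\pi_C\mathbf 1^\top\end{bmatrix}.$$
Since $QRQ=QR$, primitivity gives $(QR)^j=QR^j\to Q\mathbf 1\pi_R^\top=0$. The block $C-\pi_C\mathbf 1^\top$ is also Schur by primitivity. Hence there are an invertible matrix $S$ and $\delta\in(0,1/2)$, both depending only on the network, such that $S\Lambda S^{-1}$ has operator norm at most $1-2\delta$.

Let $q_k:=|S\zeta_k|$. For some network constant $K_0$,
$$q_{k+1}\le(1-2\delta)q_k+K_0\varepsilon(p_k+q_k),\qquad p_{k+1}\ge p_k-K_0\varepsilon(p_k+q_k).$$
For small $\varepsilon$, the number $a:=2K_0\varepsilon/\delta$ is at most 1. Then
$$q_{k+1}-ap_{k+1}\le(1-2\delta)q_k-ap_k+a\delta(p_k+q_k)\le(1-\delta)(q_k-ap_k).$$
It follows that $q_k\le ap_k+(1-\delta)^kq_0$. Since $q_0\lesssim|\xi_0|$, this proves (10a) with $\sigma=1-\delta$.

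Inserting (10a) in (28) and (29) gives
$$|w_{k+1}-w_k+u_k|+|u_{k+1}-u_k|\lesssim\varepsilon p_k+r_k.$$
In particular, $\varepsilon p_{k+1}+r_{k+1}\lesssim\varepsilon p_k+r_k$. Summing over at most $1+\max_it_i$ steps proves (10b). □

### E. Proof of Lemma 4.4

We prescribe an eigenvector and solve for the curvatures. Let $\lambda:=\mathrm e^{-1/T}$ and $\nu:=1-\lambda$, so that $3/(4T)\le\nu\le\varepsilon^2$. Define
$$X_i:=\lambda^{s_i},\qquad W:=(R-\lambda I)X,\qquad G:=\frac{(C-\lambda I)W}\nu,\qquad h_i:=\frac{G_i}{\gamma X_i}.$$
Then $\gamma\nabla\mathbf F(X)=G$ and $\mathbf 1^\top G=\mathbf 1^\top W$. So $(X,G-W)$ lies in the invariant subspace $\mathcal X:=\{(x,z):\mathbf 1^\top z=0\}$. One step of (3) maps it to
$$(RX-W,\ G-CW)=\lambda\,(X,\ G-W).$$

From $X=\mathbf 1-\nu s+O(\nu^2)$ and (7), we get
$$W/\nu=\pi_C/\theta+O(|s-t|+\nu),\qquad G=(C-I)W/\nu+W=O(|s-t|+\nu).$$
The implied constants do not depend on $c_0\le1$. Hence $\gamma|h_i|\lesssim c_0\varepsilon+\varepsilon^2$. Choosing $c_0$ small, and then $\varepsilon$ small, gives $|h_i|\le L/2$. Moreover,
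$$\frac\eta N\sum_ih_i=\theta\,\mathbf 1^\top G+O(\nu|G|)=\theta\,\mathbf 1^\top W+O(\nu\varepsilon)=\nu\,(1+O(\varepsilon))\ge\frac1{2T}.$$
This proves (23).

On $\mathcal X$, the transition matrix of (3) is $M=M_0+O(\varepsilon)$, where $M_0(x,z)=(Rx+z,Cz)$. The matrix $M_0$ has the simple eigenvalue 1. By the definition of $\beta$, the associated spectral projector is
$$\Pi_0(x,z)=(\pi_R^\top x+\beta^\top z)\,(\mathbf 1,0).$$
The other eigenvalues of $M_0$ lie strictly inside a circle of some radius $\bar\sigma<1$ centered at the origin.

For small $\varepsilon$, a Neumann series shows that the resolvent of $M$ on this circle is uniformly bounded, and differs from that of $M_0$ by $O(\varepsilon)$. By Cauchy's integral formula, $M$ has exactly one eigenvalue outside the circle, counted with multiplicity. Its projector $\Pi$ satisfies
$$\Pi=\Pi_0+O(\varepsilon),\qquad M^k(I-\Pi)=O(\bar\sigma^k).$$
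Since $\lambda>\bar\sigma$ for small $\varepsilon$, this eigenvalue is $\lambda$, and the range of $\Pi$ is spanned by $(X,G-W)$.

Thus, from any $\xi_0\in\mathcal X$, the estimate $x_{i,k}$ equals an amplitude times $\lambda^{k+s_i}$, plus an error $O(\bar\sigma^k|(I-\Pi)\xi_0|)$. Because $X_1=1$, the amplitude is
$$\pi_R^\top x_0+\beta^\top z_0+O(\varepsilon|\xi_0|).$$
In case (a), the amplitude is $1+O(\varepsilon)$, and $(I-\Pi)\xi_0=O(\varepsilon)$. In case (b), the amplitude is $\theta+O(\varepsilon)\ge\theta/2$. □

## V. Conclusions

We considered Gradient Tracking on a fixed network with primitive weights, for smooth local costs with a strongly convex average and for $\gamma L$ below a network constant. Up to constant factors, its worst-case overshoot is $\kappa^{\Theta(\chi^2)}$, where $\chi$ is $(\gamma L)^2$ if all the agents' leads are integers and $\gamma L$ otherwise. This extends the cost-independent stability estimate of [1] from stepsizes of order $1/(\kappa L)$ to stepsizes within a fractional power of $\ln\kappa$ of $1/L$, and it identifies that power on every such network. The constants in the upper and lower exponents are not matched, and their sharp dependence on the network remains open.
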